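# When Does the Efficient Set Determine the Market? A Spanning Tree Condition for the Markowitz Portfolio Selection Method

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

One unit of capital is to be divided over the securities $1,\ldots,n$. A portfolio $X$ is feasible if

$$\mathcal AX=B,\qquad X\ge \mathcal O, \tag{1.1}$$

where the equations include $\sum_j x_j=1$. We take this polytope to be nonempty and known. A **market** is a pair $(M,\mathcal C)$ consisting of a vector of expected returns and a positive definite covariance matrix. Write $\mu(X)=M'X$ and $\sigma^2(X)=X'\mathcal CX$. For $\lambda\ge0$ let $X(\lambda)$ minimize

$$\sigma^2(X)-\lambda\mu(X) \tag{1.2}$$

subject to (1.1). The portfolios $X(\lambda)$ form a polygonal path $\mathcal E$, the **efficient set**. Its image in the $(\mu,\sigma^2)$-plane is the efficient frontier.

J. Kriens, L.W.G. Strijbosch and J. Vörös, henceforth KSV, start from the market and decide at which corners of $\mathcal E$ the frontier has a kink. We ask the converse question: how much of the market do the corners reveal? Only the set $\mathcal E$ is observed. No mean, variance, covariance or value of $\lambda$ is given.

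Some information is necessarily lost. Say that two markets **agree** on a set $\mathcal F$ of portfolios if

$$\tilde\mu=\kappa_0+\kappa_1\mu,\qquad \tilde\sigma^2=\kappa_2\sigma^2+p(\mu)\qquad\text{on }\mathcal F, \tag{1.3}$$

with $\kappa_1\ne0$, $\kappa_2>0$ and $p$ a polynomial of degree at most two. Such a change, made on the whole polytope, does not affect which portfolio has least variance at a given mean. If $\kappa_1>0$ and $p$ is stationary at $\mu(X(0))$, it leaves $\mathcal E$ unchanged. We therefore say that $\mathcal E$ **determines the market on** $\mathcal F$ if every market with efficient set $\mathcal E$ agrees with the true one on $\mathcal F$.

Without sign restrictions $\mathcal E$ is a half-line, described by fewer than $2n$ numbers. With sign restrictions it can determine all means and covariances. For fixed constraints and Lebesgue almost every market we prove the following.

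a. Suppose that $\mathcal E$ is not contained in an edge and has no re-entry. (In the long-only problem this means that no security returns after being dropped; section 2 gives the general definition.) Then $\mathcal E$ determines the market on the faces that it visits **if and only if** two graphs, read off from the sequence of faces, have disjoint spanning trees. A kink always violates this condition.

b. With or without re-entry, the same condition, applied to one visited face of dimension at least two, is sufficient for that face. In both cases the market is recovered by solving linear equations.

c. In the long-only problem with $n\ge7$ there is a nonempty open set of markets almost all of which are determined on the whole simplex. Without re-entry, a path that involves between three and six securities does not determine the market.

Section 2 describes the sequence of faces, and section 3 reduces the inverse problem to a linear system. Section 4 computes the generic rank of that system and proves a and b. Section 5 discusses earlier work, and section 6 proves c. Throughout, $\mathcal E$ is observed without error.

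## 2 The algorithm and its chain of faces

Put $w(\lambda)=\lambda M-2\mathcal CX(\lambda)$. Let $F(\lambda)$ be the smallest face containing $X(\lambda)$, and let $F^+(\lambda)$ be the face on which $w(\lambda)'X$ is maximal. The Kuhn-Tucker conditions say that $F(\lambda)\subset F^+(\lambda)$.

Call the market **regular** if $\mu$ is nonconstant on every edge, and $F(\lambda)=F^+(\lambda)$ except at finitely many positive $\lambda$, where $F(\lambda)$ is a facet of $F^+(\lambda)$.

The minimizer of (1.2) over the affine hull of a face is an affine function of $\lambda$. It traces the **critical line** of that face.

**Lemma 2.1**

Almost every market is regular. For a regular market there are values $\infty=\lambda_0>\lambda_1>\dots>\lambda_{k+1}=0$ and faces $F_0,\ldots,F_k$ with $F(\lambda)=F_t$ for $\lambda_{t+1}<\lambda<\lambda_t$. The face $F_0$ is a vertex, and of two consecutive faces one is a facet of the other. All sufficiently close markets are regular and have the same faces.

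**Proof**

Fix $\mathcal C$, and let $\mathcal N(F)$ denote the normal cone of $F$. If the pair $F\subset F^+$ occurs at $\lambda$, then $\lambda M\in2\mathcal CF+\mathcal N(F^+)$. This set has codimension at least $\dim F^+-\dim F$. Almost every open ray from the origin misses it if that difference is at least two, and meets it at most once if the difference is one.

If the pair occurs at $\lambda=0$, the minimizer of $\sigma^2$ on $\operatorname{aff}F^+$ lies in $\operatorname{aff}F$. For $F\neq F^+$ this is a proper algebraic condition on $\mathcal C$, since every point of $\operatorname{aff}F^+$ is the minimizer for some $\mathcal C$. The condition on edges excludes finitely many hyperplanes. This proves the first statement.

For $\lambda'$ near $\lambda$ we have $F(\lambda)\subset F(\lambda')\subset F^+(\lambda')\subset F^+(\lambda)$. So the face is constant between exceptional values, and on either side of an exceptional value it is $F(\lambda)$ or $F^+(\lambda)$. The two sides differ, since otherwise $X$ and $w$ would be affine across $\lambda$ and the value would not be exceptional. For large $\lambda$ the face is the vertex of maximal mean.

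For a nearby market, the critical line of the larger of $F_{t-1},F_t$ still crosses the affine hull of the smaller at a value near $\lambda_t$. There it meets the critical line of the smaller face. At these values, at $0$, and at one value inside each interval, the conditions that $X$ and $w$ lie in the relative interiors of their faces and normal cones are open. So is the condition $M\in\operatorname{int}\mathcal N(F_0)$. By convexity they imply the required conditions for all $\lambda$. ∎

Write $X_t=X(\lambda_t)$ for $t\ge 1$, and let $V_t$ be the linear space parallel to $F_t$.

In general, a **chain** is a sequence of subspaces $0=V_0,V_1,\ldots,V_k$ in which, of two consecutive terms, one is a hyperplane of the other. Let $N$ be the number of steps at which the dimension increases. The chain is **unbroken** if $V_t\ne0$ for $0<t<k$. It has **no re-entry** if

$$\dim(V_0+\dots+V_k)=N. \tag{2.1}$$

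By the theorem of P. Gabriel (1972), a finite sequence of finite-dimensional spaces, joined by linear maps in either direction, is a direct sum of interval sequences; cf. G. Carlsson and V. de Silva (2010). For a chain this gives vectors $v_1,\ldots,v_N$ and **intervals** $[\alpha_j,\beta_j)$ such that

$$\{v_j:\alpha_j\le t<\beta_j\}\ \text{ is a basis of }V_t. \tag{2.2}$$

We put $\beta_j=\infty$ for intervals that contain $k$. Each of $1,\ldots,k$ is an end of exactly one interval. If there is no re-entry, the $v_j$ are linearly independent. The intervals are then determined by the fact that $\dim(V_r\cap\dots\cap V_t)$ of them contain both $r$ and $t$.

For a fixed $s$, the **local chain at** $s$ is obtained by replacing each $V_t$ by the intersection of all $V_i$ with $i$ between $t$ and $s$ inclusive, and deleting repetitions. It increases from $0$ to $V_s$ and then decreases. Hence it has no re-entry, and its number of intervals is $\dim V_s$.

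## 3 Explicit expressions and linear equations for the market

Write $\langle x,y\rangle=x'\mathcal Cy$ and $|x|^2=\langle x,x\rangle$. For a subspace $V$ with basis matrix $W$ put

$$P_V=W(W'\mathcal CW)^{-1}W',\qquad d_V=P_VM,\qquad Q_V=d_Vd_V'. \tag{3.1}$$

All three are zero if $V=0$. The vector $d_V\in V$ is characterized by $\langle d_V,v\rangle=M'v$ for $v\in V$. The matrix $P_V$ is the sum of $ee'$ over an orthonormal basis of $V$. In this way inner products on $V$ correspond bijectively to positive semidefinite matrices with range $V$.

If $K$ is a hyperplane of $V$, then $a=d_V-d_K$ is orthogonal to $K$. Thus $a\ne0$ if and only if $d_V\notin K$, and in that case

$$P_V-P_K=aa'/|a|^2. \tag{3.2}$$

Along a chain we abbreviate to $P_t,d_t,Q_t$. For the chain of faces of a regular market, $\frac12d_t=dX/d\lambda$ is the vector $D$ in formula (3.14) of KSV. It vanishes only if $V_t=0$. By their condition 2, the frontier is therefore differentiable at all interior points exactly when the chain is unbroken. Moreover $d_t\ne d_{t-1}$, because the critical line of the larger face meets both the smaller face and the relative interior of the larger one.

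For any chain with $d_t\ne d_{t-1}$ throughout, let $\mathcal Z$ be the space of sequences of symmetric matrices $Z_0,\ldots,Z_k$ satisfying

$$\operatorname{range}Z_t\subset V_t,\qquad \operatorname{range}(Z_t-Z_{t-1})\subset\operatorname{span}(d_{t-1},d_t). \tag{3.3}$$

These equations are linear, and they involve only the directions of the $d_t$. Let $\mathcal Z_0\subset\mathcal Z$ be the subspace of solutions

$$Z_t=\rho P_t+\gamma_tQ_t. \tag{3.4}$$

**Lemma 3.1**

Let a regular market and a second, arbitrary market $(\tilde M,\tilde{\mathcal C})$ have the same efficient set. If $K=V_r\cap\dots\cap V_t$, then

$$\operatorname{span}\tilde d_K=\operatorname{span}d_K=K\cap\operatorname{span}(d_r,\ldots,d_t). \tag{3.5}$$

**Proof**

Let $L=\operatorname{span}(d_r,\ldots,d_t)$. For $x\in L$ the functional $\langle x,\cdot\rangle$ is a multiple of $M'$ on $K$. So $K\cap L\subset\operatorname{span}d_K$.

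Conversely, $M-\mathcal Cd_K$ annihilates $K$, and hence equals $\sum_{i=r}^tf_i$ with $f_i$ annihilating $V_i$. By (3.2),

$$d_r-d_K=P_r(M-\mathcal Cd_K)=\sum_i(P_r-P_i)f_i\in L.$$

This proves the second equality.

If $V_i\ne0$, the open segment of $\mathcal E$ in the relative interior of $F_i$ lies on the critical line of $F_i$ in both markets. So $\tilde d_i$ is a nonzero multiple of $d_i$. It follows that (3.2) applies at every step in the second market too, with the same space $L$. The argument above then gives the first equality. ∎

**Lemma 3.2**

Let the market be regular.

1) If its chain is unbroken, $N\ge2$ and $\mathcal Z=\mathcal Z_0$, then $\mathcal E$ determines the market on $F_0\cup\dots\cup F_k$.

2) If $\dim V_s\ge2$, and the local chain at $s$ has distinct consecutive vectors $d$ and satisfies $\mathcal Z=\mathcal Z_0$, then $\mathcal E$ determines the market on $F_s$.

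**Proof**

Take a second market with the same efficient set. By lemma 3.1 and (3.2), its matrices $\tilde P_t$ solve (3.3) for the chain in question. So they have the form (3.4). Positive definiteness on a space of dimension at least two gives $\rho>0$.

Inverting on a nonzero $V_t$, we find $\tilde{\mathcal C}=\mathcal C/\rho+c_tMM'$ as forms on $V_t$. Applying this to $\tilde d_t$ shows that $\tilde M$ is a nonzero multiple of $M$ on $V_t$.

On the corresponding face, the function $\tilde\sigma^2-\sigma^2/\rho$ has Hessian proportional to $MM'$. At a point of the critical line its gradient is proportional to $M$. So it is a quadratic polynomial in $\mu$, and (1.3) holds on that face. This proves 2).

In case 1), consecutive faces of positive dimension share a face on which $\mu$ is nonconstant. The constants and the polynomial in (1.3) are therefore the same for all faces. ∎

**Remark 3.1.** The recovery is explicit. When $\mathcal Z=\mathcal Z_0$, take a solution of (3.3) that is not of the form $(\gamma_tQ_t)$. After a change of sign and the addition of a multiple of $Q_t$, the matrix $Z_t$ is positive definite on $V_t$. Its inverse is the covariance form on $V_t$, up to (1.3), and applying that inverse to $d_t$ gives the mean functional.

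**Lemma 3.3**

Let the market be regular, with a chain that has no re-entry. If the chain is broken, or if $\mathcal Z\ne\mathcal Z_0$, then $\mathcal E$ does not determine the market on $F_0\cup\dots\cup F_k$.

**Proof**

Let $V=\sum_tV_t$. Suppose we have a form $\tilde G$ and a functional $\tilde m$ on $V$, sufficiently close to the restrictions of $\mathcal C$ and $M'$, such that

$$\tilde G(d_t,\cdot)\ \text{ is a multiple of }\tilde m\text{ on }V_t,\text{ for all }t. \tag{3.6}$$

We claim that they extend to a market with efficient set $\mathcal E$.

All visited faces lie in $X_1+V$, and $X_1\notin V$. So the numbers $X_1'\tilde{\mathcal C}v_j$ are still free. We choose them successively so that the gradient of $\tilde\sigma^2$ at $X_t$ equals $\tilde\lambda_t\tilde m$ on $V_{t-1}+V_t$, with $\tilde\lambda_t$ near $\lambda_t$. Start with $\tilde\lambda_1=\lambda_1$. By (3.6), the gradient remains a multiple of $\tilde m$ on $V_t$ as we move from $X_t$ to $X_{t+1}$. Whenever a vector $v_j$ enters, its free number serves to satisfy the one new equation.

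At the end point we obtain $\tilde\lambda_{k+1}$ near zero. Subtract $\tilde\lambda_{k+1}\tilde m$ from the linear part of $\tilde\sigma^2$, and extend all data to a market near the original one. By lemma 2.1 it has the same faces. It also has the same critical lines and the same end point, and hence the same efficient set. This proves the claim.

If $V_t=0$ for some $0<t<k$, keep the form and multiply $M'v_j$ by $1+\eta$ for all $j$ with $\alpha_j>t$. Then (3.6) holds, and for small $\eta\ne0$ the new mean is not an affine function of the old one.

Now let the chain be unbroken, and take $Z\in\mathcal Z\setminus\mathcal Z_0$. Put $\tilde P_t=P_t+\eta Z_t+\gamma_tQ_t$, with $\eta\neq0$ small and $\gamma_1=0$. At a step between nonzero spaces, the matrix of $P_t-P_{t-1}$ in the basis $d_{t-1},d_t$ is a nonzero multiple of $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. So we can successively choose $\gamma_t=O(\eta)$ such that every $\tilde P_t-\tilde P_{t-1}$ has rank one.

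Let $\tilde G_t$ be the inner product on $V_t$ defined by $\tilde P_t$. At each step the larger matrix is the smaller plus $\tilde a\tilde a'$. Hence the two inner products coincide on the smaller space, and $\tilde a$ is orthogonal to that space. The vector $\tilde a$ lies in $\operatorname{span}(d_{t-1},d_t)$ and is close to a multiple of $d_t-d_{t-1}$. So $\tilde G_t(d_t,\cdot)$ and $\tilde G_{t-1}(d_{t-1},\cdot)$ are proportional on the smaller space, with a factor near one. Successive rescaling gives compatible functionals $\tilde m_t$.

The $v_j$ are independent, and each $v_j$ and each pair $v_j,v_l$ belongs to $V_t$ for an interval of values of $t$. Thus the $\tilde G_t$ and $\tilde m_t$ prescribe consistent entries of $\tilde G$ and $\tilde m$. Leave the other entries unchanged. Then (3.6) holds.

If the resulting market satisfied (1.3), inversion on each $V_t$ would give $(\tilde P_t)\in\mathcal Z_0$, contrary to the choice of $Z$. ∎

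## 4 Necessary and sufficient conditions for determination of the market

Consider a chain without re-entry and with $N\ge2$. Interval $l$ **encloses** interval $j$ if $\alpha_l<\alpha_j$ and $\beta_j\le\beta_l$. The two intervals **cross**, with $l$ the earlier one, if

$$\alpha_l<\alpha_j<\beta_l<\beta_j.$$

Let $\Gamma$ be the graph on $1,\ldots,N$ whose edge set $E$ consists of the crossing pairs.

An interval is **split** if no interval encloses it and it crosses both an earlier and a later interval. Form $\Gamma^*$ from $\Gamma$ by replacing each split $j$ by two vertices: $j^-$ takes the edges to earlier intervals, and $j^+$ takes the edges to later ones. For other $j$ write $j^-=j^+=j$. Thus $\Gamma^*$ has the same edge set $E$. Let $N^*$ be its number of vertices.

**Tree condition.** The set $E$ contains a spanning tree of $\Gamma$ and a spanning tree of $\Gamma^*$ with no edge in common.

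**Theorem 4.1**

Fix the constraints (1.1). Almost every market has the following two properties.

1) If its chain of faces has no re-entry and $N\ge2$, then $\mathcal E$ determines the market on $F_0\cup\dots\cup F_k$ if and only if the chain satisfies the tree condition.

2) If $\dim F_s\ge2$ and the local chain at $s$ satisfies the tree condition, then $\mathcal E$ determines the market on $F_s$.

We derive this from an exact count of the nontrivial solutions of (3.3). Let $\tau$ be the largest value of $|T|+|T^*|$ over disjoint forests $T$ of $\Gamma$ and $T^*$ of $\Gamma^*$.

**Theorem 4.2**

Fix an unbroken chain without re-entry and with $N\ge2$. For all markets outside a proper algebraic set the following holds. If $\Gamma$ is disconnected, then $\mathcal Z\ne\mathcal Z_0$. If $\Gamma$ is connected, then

$$\dim\mathcal Z/\mathcal Z_0=(N-1)+(N^*-1)-\tau. \tag{4.1}$$

The proof rewrites (3.3) as a set of local rules on a planar diagram. For $K\subset\{1,\ldots,N\}$, let $P_K,d_K,Q_K$ refer to the span of the $v_j$ with $j\in K$. We assume

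$$d_{K+j}\ne d_K\qquad\text{whenever }j\notin K. \tag{4.2}$$

This holds if the $v_j$ are orthogonal and all $M'v_j\neq0$, so it excludes only a proper algebraic set. By the entries of a matrix $\sum z_{jl}v_jv_l'$ we mean the numbers $z_{jl}$.

Let $\mathcal S\subset\mathcal Z$ consist of the solutions for which every step has the form

$$Z_t-Z_{t-1}=\rho_t(P_t-P_{t-1})+b_t(Q_t-Q_{t-1}).$$

At a step between nonzero spaces, the matrices $P_t-P_{t-1}$, $Q_{t-1}$ and $Q_t$ form a basis of the increments allowed by (3.3). Subtracting successive multiples $\gamma_tQ_t$ therefore shows that $\mathcal Z=\mathcal S+\mathcal Z_0$. It also shows that $\mathcal S\cap\mathcal Z_0$ consists of the sequences $\rho P_t+bQ_t$. Hence

$$\dim\mathcal Z/\mathcal Z_0=\dim\mathcal S-2. \tag{4.3}$$

**The diagram.** In the half-plane $x\le y$ draw a **hook** for each $j$. It rises vertically from $(\alpha_j,\alpha_j)$ to its **bend** $(\alpha_j,\beta_j)$, and then runs horizontally to $(\beta_j,\beta_j)$. If $\beta_j=\infty$, it is a vertical ray. Two hooks meet, in one point, exactly when their intervals cross.

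Label the region containing $(x,y)$ by

$$K=\{j:\alpha_j<x,\ y<\beta_j\}.$$

Along the diagonal these labels are the bases (2.2).

The **nodes** are the crossings and the bends of split hooks. They cut the hooks into **arcs**. An arc of hook $j$ separates regions with labels $K$ and $K+j$. A **state** assigns a pair $(\rho,b)$ to every arc, and with it the **increment**

$$\rho(P_{K+j}-P_K)+b(Q_{K+j}-Q_K).$$

At a crossing of $j$ and $l$ the four labels are $K$, $K+j$, $K+l$ and $K+j+l$. Let $(\rho_j,b_j)$ and $(\rho_l,b_l)$ be the values on the two **outer** arcs, which border $K$. Mark the values on the two **inner** arcs with bars. Put

$$a=d_{K+j}-d_K,\qquad c=d_{K+l}-d_K,\qquad e=d_{K+j+l}-d_K,\qquad g=\langle a,c\rangle.$$

The vectors $a$ and $c$ span a plane containing $e$, with $e-a\perp a$ and $e-c\perp c$. By (4.2), $|a|^2-g=\langle a,e-c\rangle$ is nonzero, and so is $|c|^2-g$.

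A state is **admissible** if at every crossing

$$\bar\rho_j=\rho_j,\quad\bar\rho_l=\rho_l,\quad \bar b_j=b_j+\frac{g(b_j-b_l)}{|a|^2-g},\quad \bar b_l=b_l+\frac{g(b_l-b_j)}{|c|^2-g}, \tag{4.4}$$

$$|a|^2|c|^2(b_j-b_l)=g(\rho_j-\rho_l), \tag{4.5}$$

and if at the bend of every split hook $j$

$$\rho+b\,|d_{\{j\}}|^2\ \text{ has the same value on both arcs.} \tag{4.6}$$

At such a bend $K=\emptyset$, so (4.6) says that the two increments are equal.

**Lemma 4.1**

At a crossing, any inner values come from unique outer values through (4.4). Given (4.4), let $\Delta$ be the sum of the increments from $K$ to $K+j+l$ by way of $K+j$, minus the sum by way of $K+l$. Then the following are equivalent: equation (4.5); $\Delta=0$; the $(j,l)$-entry of $\Delta$ is zero.

**Proof**

The map $(b_j,b_l)\mapsto(\bar b_j,\bar b_l)$ fixes $(1,1)$ and multiplies $b_j-b_l$ by

$$\frac{|a|^2|c|^2-g^2}{(|a|^2-g)(|c|^2-g)}\ne0.$$

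So it is invertible. Taking inner products with $a$ and $c$ shows that

$$z:=b_ja+\bar b_l(e-a)=b_lc+\bar b_j(e-c).$$

In both sums the terms containing $d_K$ are therefore $zd_K'+d_Kz'$. It follows that $\Delta=U_1-U_2$, where

$$U_1=\rho_j\frac{aa'}{|a|^2}+b_jaa'+\rho_l\frac{(e-a)(e-a)'}{|e-a|^2}+\bar b_l(ee'-aa'),$$

and $U_2$ is obtained by interchanging $(j,a)$ and $(l,c)$. Direct computation gives

$$U_1\mathcal Ca=\rho_ja+|a|^2z,\qquad U_2\mathcal Cc=\rho_lc+|c|^2z,$$

$$U_2\mathcal C(e-c)=\rho_j(e-c)+\bar b_j|e-c|^2e.$$

Write $\Delta(x,y)=x'\mathcal C\Delta\mathcal Cy$. These formulas and their symmetric counterparts yield

$$\Delta(a,e-c)=\Delta(c,e-a)=0,\qquad \Delta(a,c)=g(\rho_j-\rho_l)-|a|^2|c|^2(b_j-b_l).$$

Both $c,e-c$ and $a,e-a$ are bases of the plane. So $\Delta=0$ exactly when (4.5) holds.

If the $(j,l)$-entry vanishes, then $\Delta=\xi aa'+\zeta cc'$. The identity $\Delta(a,e-c)=0$ gives $\xi=0$, and $\Delta(c,e-a)=0$ gives $\zeta=0$. ∎

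**Lemma 4.2**

Every admissible state defines an element of $\mathcal S$. If $\Gamma$ is connected, this map is a linear isomorphism.

**Proof**

For an admissible state the increments, taken with signs, sum to zero around every node. The half-plane is simply connected. So there are unique matrices on the regions that have these increments and vanish on the region labelled $\emptyset$.

When a point moves to the left, its label decreases until it is empty. The matrix on a region labelled $K$ therefore has entries only in $K\times K$. The matrices along the diagonal thus form an element of $\mathcal S$.

Conversely, place an element of $\mathcal S$ along the diagonal, and sweep the line $y-x=h$ upward from $h=0$. On an arc with $K\ne\emptyset$ the increment determines $(\rho,b)$. The line reaches the inner arcs of each crossing first, and these have nonempty labels on both sides.

At a crossing, $Z_{K+j}$, $Z_{K+l}$ and $Z_{K+j+l}$ are already known. Define the outer values by (4.4). The outer increments have $(j,l)$-entry zero, and both inner increments have the $(j,l)$-entry of $Z_{K+j+l}$. By lemma 4.1, equation (4.5) holds, and the two ways of computing $Z_K$ agree. One of them shows that row $l$ of $Z_K$ vanishes, and the other that row $j$ vanishes.

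Just before a bend the line meets the labels $K,K+j,K$. The difference of the two increments has entries only in $K\times K$. It also has the form $\xi aa'+\zeta(ad_K'+d_Ka')$, where $a=d_{K+j}-d_K$ has a nonzero $j$-th coordinate. So it is zero. There are three cases.

- If the hook is enclosed, then $K\ne\emptyset$ and the two values agree.
- If it is split, we obtain (4.6).
- Otherwise $K=\emptyset$ and exactly one leg has no crossing, since $\Gamma$ is connected. That leg receives the value with which the other leg reaches the bend.

Every choice in this construction was forced, so the map is bijective. ∎

**Lemma 4.3**

If $\Gamma$ is connected, then $\dim\mathcal S\le N+N^*-\tau$ outside a proper algebraic set of markets.

**Proof**

The coefficients of (4.4)–(4.6) are rational functions of the market, so one example suffices. Take disjoint forests $T,T^*$ of total size $\tau$. Choose $M'v_j=1$ and $|v_j|^2=1$. For $j\ne l$ choose $\langle v_j,v_l\rangle=\varepsilon\theta_{jl}$, where $\theta$ is the indicator of $T$.

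Up to factors $1+O(\varepsilon)$, the vectors $a$ and $c$ are the components of $v_j$ and $v_l$ orthogonal to the span of $\{v_i:i\in K\}$. Hence

$$|a|^2,\ |c|^2=1+O(\varepsilon),\qquad g=\varepsilon\theta_{jl}+O(\varepsilon^2).$$

Substitute $b=\varepsilon\hat b$, divide (4.5) and the last two equations of (4.4) by $\varepsilon$, and let $\varepsilon\to0$. In the limit $\rho$ is a function on the vertices of $\Gamma$, and $\hat b$ is a function on the vertices of $\Gamma^*$. Each crossing, with $l$ the earlier interval, imposes

$$\hat b_{j^-}-\hat b_{l^+}=\theta_{jl}(\rho_j-\rho_l).$$

The equations belonging to $T\cup T^*$ are independent. Indeed, in a vanishing combination the terms in $\rho$ force the coefficients on the forest $T$ to be zero. The terms in $\hat b$ then do the same for $T^*$.

The limit system thus has a kernel of dimension at most $N+N^*-\tau$. The same bound holds for small $\varepsilon\neq 0$. ∎

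The terms neglected in this limit might conceivably raise the rank. Planarity of the diagram shows that they do not.

**Lemma 4.4**

If $\Gamma$ is connected, then $\dim\mathcal S\ge N+N^*-\tau$ for every market satisfying (4.2).

**Proof**

There are $|E|+N^*-N$ nodes. At each node the rules define a three-dimensional space of values, which contains the two-dimensional space of constant values. So the differences between the values at a node are fixed vectors of $\mathbb R^2$ multiplied by one scalar.

A choice of these scalars comes from a state if and only if the differences sum to zero around every cycle of the diagram. The state is then unique up to a constant.

Pulling each crossing apart into an edge and contracting each hook turns the diagram into $\Gamma$. The two therefore have the same cycle space, of dimension $|E|-N+1$. A cycle of $\Gamma$ corresponds to the **closed curve** that follows each of its hooks between the two crossings used by the cycle. A basis of cycles gives $2(|E|-N+1)$ scalar equations. If $\nu$ is the dimension of the space of linear dependencies among them, then

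$$\dim\mathcal S=N+N^*-|E|+\nu. \tag{4.7}$$

For $Y\subset E$, let $r(Y)$ and $r^*(Y)$ be the sizes of the largest forests within $Y$ in $\Gamma$ and $\Gamma^*$. The matroid union theorem (C.St.J.A. Nash-Williams (1967)) states that

$$\tau=\min_{Y\subset E}\bigl(|E\setminus Y|+r(Y)+r^*(Y)\bigr). \tag{4.8}$$

Choose a minimizer $Y$ of largest size. Write $\Gamma[Y]$ and $\Gamma^*[Y]$ for the spanning subgraphs with edge set $Y$. Every edge with both ends in one component of $\Gamma[Y]$ belongs to $Y$, since adding it would not increase the expression in (4.8).

*Claim 1. If the closed curve of a cycle of $\Gamma[Y]$ passes through the bend of a split hook $j$, then $j^-$ and $j^+$ are connected in $\Gamma^*[Y]$.*

The rest of the cycle is a path that avoids $j$ and leads from $\{i:\alpha_i<\alpha_j\}$ to $\{i:\beta_i>\beta_j\}$. These sets are disjoint, since nothing encloses $j$. All remaining intervals other than $j$ are enclosed by $j$.

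Take a subpath from an element $l$ of the first set to an element $m$ of the second, with all interior vertices enclosed by $j$. These interior vertices are not split.

The successor $i$ of $l$ begins after $\alpha_j$, so $\alpha_l<\alpha_j<\alpha_i<\beta_l<\beta_j$. Thus $l$ crosses $j$, and both $li$ and $lj$ are edges at $l^+$. Symmetrically, $m$ crosses $j$, and both $jm$ and the last edge of the subpath are edges at $m^-$. The edges $lj$ and $jm$ belong to $Y$. We obtain a path $j^-,l^+,\ldots,m^-,j^+$ in $\Gamma^*[Y]$.

*Claim 2. Every crossing on such a closed curve belongs to $Y$.*

Otherwise the curve is crossed by a hook $i$ from another component of $\Gamma[Y]$. Take the whole hook if $i$ is not split, and the leg containing that crossing if it is. This piece represents one vertex of $\Gamma^*$.

The piece can be prolonged to infinity at both ends without meeting any other hook. An end on the diagonal is continued below the diagonal. A leg of a split hook is continued straight beyond the bend, where only an enclosing hook could meet it.

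The prolonged piece crosses the closed curve an even number of times, and hence at least twice. By claim 1, all hooks and legs used by the closed curve lie in one component of $\Gamma^*[Y]$. Adding two of these crossings to $Y$ therefore raises each of $r$ and $r^*$ by at most one, and lowers $|E\setminus Y|$ by two. This contradicts the choice of $Y$.

Identifying two vertices in one component lowers the rank of a graph by one, and no identification raises it. By claim 1, the closed curves of $\Gamma[Y]$ therefore pass through at most $r^*(Y)-r(Y)$ split bends. By claim 2 they pass through at most $|Y|$ crossings. So their $2(|Y|-r(Y))$ equations involve at most $|Y|+r^*(Y)-r(Y)$ unknowns. Hence

$$\nu\ge|Y|-r(Y)-r^*(Y)=|E|-\tau,$$

and (4.7) completes the proof. ∎

**Proof of theorem 4.2**

For connected $\Gamma$, combine (4.3) with lemmas 4.3 and 4.4.

If $\Gamma$ is disconnected, assign $(1,0)$ to the hooks in the component of the first interval, and $(0,0)$ to all others. This state is admissible and gives $Z\in\mathcal S$ with $Z_1=P_1\ne0$.

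If $Z$ belonged to $\mathcal Z_0$, it would equal $\rho P_t+bQ_t$. At the step where an interval of another component begins, both spaces are nonzero and the increment is zero. This would force $\rho=b=0$, a contradiction. ∎

**Proof of theorem 4.1**

The polytope gives rise to at most countably many chains and local chains. Exclude the irregular markets and, for each unbroken chain without re-entry and with $N\ge2$, the algebraic sets of (4.2) and theorem 4.2.

If the tree condition holds, then $\Gamma$ is connected, so the chain is unbroken. By (4.1), $\mathcal Z=\mathcal Z_0$. Lemma 3.2 now gives 2) and the sufficiency in 1).

If the tree condition fails, then either the chain is broken or, by theorem 4.2, $\mathcal Z\ne\mathcal Z_0$. Lemma 3.3 gives the necessity in 1). ∎

**Remark 4.1.** Without re-entry, differentiability of the frontier is thus necessary for determination. So is the absence of a bridge in $\Gamma$, since both trees would need that edge. For paths with re-entry we have proved sufficiency only.

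## 5 Relations with the literature

The critical line algorithm is due to H.M. Markowitz (1956), and (3.2) is the usual rank-one update at a change of basis. P.H. Dybvig (1984) showed that a kink of the long-only frontier requires equal expected returns on the securities held. KSV characterize kinks under general linear constraints by $D=\mathcal O$. Their expression for $D$ is the starting point of section 3. T. Schmelzer and T. Hastie (2026) identify the critical line path with a constrained lasso path. All these papers take the market as given.

In the inverse direction, W.F. Sharpe (1974) and F. Black and R. Litterman (1992) infer expected returns from a portfolio when the covariance matrix is known. D. Bertsimas, V. Gupta and I.Ch. Paschalidis (2012) use inverse optimization to select parameters consistent with an observed portfolio and with additional information. F. Kübler and H. Polemarchakis (2017) identify beliefs from asset demand observed as a function of prices.

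Here the only observation is one unparametrized path, and both $M$ and $\mathcal C$ are unknown. We know of no published criterion for identification from such data.

The use of matroid union to compute a generic rank, and the specialization to forests in lemma 4.3, are borrowed from the theory of rigid frameworks; see T.-S. Tay (1984) and W. Whiteley (1988).

## 6 The standard portfolio selection problem

Let the only constraints be $\sum x_j=1$ and $X\ge\mathcal O$. Faces then correspond to sets of securities held, and (2.1) says that no security returns after being dropped.

The visited faces carry the means of all securities ever held and the covariances of all pairs ever held together. By lemma 2.1, the other parameters can be varied slightly without moving $\mathcal E$.

Without re-entry the intervals are easily read off from the holding periods. Call a holding period maximal if no other one contains it.

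- If the period of $j$ is not maximal, choose $l$ with a maximal period containing it. Use the difference of the unit vectors $j$ and $l$, with the period of $j$ as its interval.
- For two consecutive maximal periods, use the difference of their unit vectors, with the intersection of the periods as its interval.

At each stage these differences form a tree on the securities held, so (2.2) holds.

**Theorem 6.1**

In the standard problem the following statements hold.

1) Let $n\ge7$ and $3\le q\le n-2$. Consider the regular markets in which, as $\lambda$ decreases, the securities $1,\ldots,n$ enter in this order, after which $1,\ldots,q$ leave in this order and the path ends. These markets form a nonempty open set. For almost all of them, $\mathcal E$ determines the market on the whole simplex.

2) For almost every market, if $\mathcal E$ has no re-entry and involves at least three and at most six securities, then it does not determine the market on the visited faces.

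**Proof**

1) Take $M$ with components $\mu_1>\dots>\mu_n$, let $\mathbf 1$ be the vector of ones, and put

$$\mathcal C=I+(M-\theta\mathbf 1)(M-\theta\mathbf 1)'.$$

Then $\sigma^2(X)=X'X+(\mu(X)-\theta)^2$. So $X(\lambda)$ is the Euclidean projection of $uM$ on the simplex, where $\lambda=2(u+\mu-\theta)$.

As $u$ decreases from $\infty$ to $-\infty$, the securities enter one at a time in the order $1,\ldots,n$. They then leave in the same order until only $n$ is left. Choose $\theta$ so that $\lambda=0$ falls strictly inside the stage at which $q$ securities have left. This market is regular, and lemma 2.1 gives openness.

For this sequence of faces $N=n-1$, and we may take $v_j$ to be the difference of the unit vectors $j+1$ and $j$. Intervals $j<l$ cross exactly when $j\le q$. The split intervals are $2,\ldots,q$. The edges

$$14,\ 24,\ 23,\ 35,\ 16,\qquad 1l\ \ (l\ge7)$$

form a spanning tree of $\Gamma$. The edges

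$$12,\ 13,\ 15,\ 25,\ 26,\ 36,\ 34,\qquad 2l\ \ (l\ge7),\qquad jN\ \ (4\le j\le q)$$

form a spanning tree of $\Gamma^*$, disjoint from the first. The whole simplex is a visited face, so theorem 4.1 applies.

2) Here $2\le N\le5$. Suppose the tree condition holds, and let $m$ intervals be enclosed by no other. Since $\Gamma$ is connected, consecutive ones among these cross. So $N^*\ge N+m-2$, and the two trees need at least $2N+m-4$ edges.

Each of the other $N-m$ intervals fails to cross an interval that encloses it. Hence

$$2N+m-4\le|E|\le\tfrac12N(N-1)-(N-m).$$

This gives $N^2-7N+8\ge0$, which is false for $2\le N\le5$. Theorem 4.1 completes the proof. ∎

**Remark 6.1.** In case 1), the corner portfolios and the minimum variance portfolio give all $n(n+3)/2$ parameters of the market, except for those lost in (1.3).

**Remark 6.2.** KSV trace $\mathcal E$ by adding a riskless asset and varying its rate of interest. Theorems 4.1 and 6.1 therefore also apply to the set of long-only tangency portfolios, even if the rates at which they were chosen are unknown.

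## References

Bertsimas D., Gupta V. and Paschalidis I.Ch. (2012), Inverse optimization: a new perspective on the Black-Litterman model, Operations Research 60, p. 1389-1403.

Black F. and Litterman R. (1992), Global portfolio optimization, Financial Analysts Journal 48(5), p. 28-43.

Carlsson G. and de Silva V. (2010), Zigzag persistence, Foundations of Computational Mathematics 10, p. 367-405.

Dybvig P.H. (1984), Short sales restrictions and kinks on the mean variance frontier, Journal of Finance 39, p. 239-244.

Gabriel P. (1972), Unzerlegbare Darstellungen I, Manuscripta Mathematica 6, p. 71-103.

Kriens J., Strijbosch L.W.G. and Vörös J., Differentiability properties of the efficient $(\mu,\sigma^2)$-set in the Markowitz portfolio selection method, Tilburg University and Janus Pannonius University.

Kübler F. and Polemarchakis H. (2017), The identification of beliefs from asset demand, Econometrica 85, p. 1219-1238.

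Markowitz H.M. (1956), The optimization of a quadratic function subject to linear constraints, Naval Research Logistics Quarterly 3, p. 111-133.

Nash-Williams C.St.J.A. (1967), An application of matroids to graph theory, in: Theory of Graphs (Rome, 1966), Dunod, Paris, p. 263-265.

Schmelzer T. and Hastie T. (2026), The Critical Line Algorithm and the constrained LASSO: one curve, two literatures, arXiv:2609.25704.

Sharpe W.F. (1974), Imputing expected security returns from portfolio composition, Journal of Financial and Quantitative Analysis 9, p. 463-472.

Tay T.-S. (1984), Rigidity of multi-graphs I: linking rigid bodies in $n$-space, Journal of Combinatorial Theory B 36, p. 95-112.

Whiteley W. (1988), The union of matroids and the rigidity of frameworks, SIAM Journal on Discrete Mathematics 1, p. 237-255.
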